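# Factorial Difference-in-Differences from a Single Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhao, and Ding show that when an event reaches every unit, the difference-in-differences (DID) estimand equals effect modification under no anticipation and canonical parallel trends, and equals causal moderation if factorial parallel trends also holds. We give a shorter proof of this theorem. Under no anticipation, effect modification is the interaction contrast of a $2\times2$ table of mean outcome changes. Canonical parallel trends cancels two entries, which leaves the DID estimand. Factorial parallel trends removes the conditioning from the entries, which leaves causal moderation. The proof needs no auxiliary lemma and uses each assumption once. It also shows that the equality of effect modification and causal moderation does not require canonical parallel trends. The same argument covers covariates and a nonbinary baseline factor.

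*Keywords:* causal moderation, effect modification, interaction contrast, parallel trends

## 1 Introduction

A famine, a war, or a national reform may leave no unit unexposed. Researchers then often compare before-after changes across groups defined by a baseline factor $G$. For example, Cao, Xu, and Zhang (2022) compare the rise in mortality during China's Great Famine across counties with different levels of social capital. Xu, Zhao, and Ding (2024), henceforth XZD, call this design *factorial difference-in-differences* (FDID) and determine what it identifies.

Their main theorem, stated in their Propositions 1 and 3, is the chain

$$\tau_{\rm did}=\tau_{\rm em}=\tau_{\rm cm}.$$

Here $\tau_{\rm did}$ is the DID estimand. The effect modification $\tau_{\rm em}$ compares the effect of the event across the existing groups. The causal moderation $\tau_{\rm cm}$ measures how that effect would respond to an intervention on $G$ (VanderWeele, 2009; Bansak, 2021). XZD derive both equalities from a lemma that relies on canonical parallel trends. For the second, they also show that, without the event, the average effect of $G$ is the same in both periods.

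This note proves the theorem without either intermediate result. We write $\tau_{\rm em}$ as a contrast of four mean changes and read both equalities from that expression. The proof is shorter, and it removes a hypothesis: canonical parallel trends, which XZD's Proposition 3(i) assumes for $\tau_{\rm em}=\tau_{\rm cm}$, is not needed there.

The ingredients have clear precedents. Shahn (2023) proves the first equality in three steps. Zhang, Qin, and Xu (2026) place it within a decomposition of triple differences into effects and trend biases. They also record the FDID conclusion on causal moderation, with mean independence of trends imposed in addition to their parallel bias condition. Caron (2025) separates differences in subgroup effects into a causal term and a selection term. The observation we start from, that an effect on the outcome is also an effect on its change, is standard; see, for example, Rodrigues and Hatfield (2026, Section 4.1). XZD themselves view FDID as a cross-sectional analysis of changes in their Remark 1, and use this observation for the first equality when proving their Corollary A1(i).

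The theorem is elementary, so the room for simplification is modest. For the first equality alone, our argument is essentially Shahn's and we claim no improvement. The gain for the full theorem is that the second equality takes only one further substitution.

Section 2 fixes notation, and Section 3 states the results. Section 4 allows covariates and general $G$. Section 5 compares the proof with earlier arguments. Complete proofs and two examples appear in the Supplementary Materials.

## 2 FDID with Two Groups and Two Periods

The setting, estimands, and assumptions are those of XZD.

### 2.1 Data and potential outcomes

Let $i$ denote a random unit from the population. It has a baseline factor $G_i\in\{0,1\}$ with $0<\mathbb P(G_i=1)<1$, and an exposure level $Z_i\in\{0,1\}$. In period $t\in\{\mathrm{pre},\mathrm{post}\}$, its potential outcomes are $Y_{i,t}(g,z)$ for $g,z\in\{0,1\}$, and we observe $Y_{i,t}=Y_{i,t}(G_i,Z_i)$. Write

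$$\Delta Y_i(g,z)=Y_{i,\mathrm{post}}(g,z)-Y_{i,\mathrm{pre}}(g,z),\qquad \Delta Y_i=\Delta Y_i(G_i,Z_i)$$

for the potential and observed changes. Write

$$\tau_i(g)=Y_{i,\mathrm{post}}(g,1)-Y_{i,\mathrm{post}}(g,0)$$

for the effect of exposure when the baseline factor is set to $g$. In each result, the expectations in the estimands and assumptions involved are taken to exist and be finite.

### 2.2 Estimands

Definition 1 collects the three quantities in the main theorem. Definition 2 adds two that become available under exclusion restrictions.

**Definition 1 (DID estimand, effect modification, and causal moderation).**

$$
\begin{aligned}
\tau_{\rm did}&=\mathbb E[\Delta Y_i\mid G_i=1]-\mathbb E[\Delta Y_i\mid G_i=0],\\
\tau_{\rm em}&=\mathbb E[\tau_i(1)\mid G_i=1]-\mathbb E[\tau_i(0)\mid G_i=0],\\
\tau_{\rm cm}&=\mathbb E[\tau_i(1)-\tau_i(0)].
\end{aligned}
$$

**Definition 2 (Conditional effects).**

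$$\tau_{\rm att}=\mathbb E[\tau_i(1)\mid G_i=1],\qquad \tau_{G\mid Z=1}=\mathbb E[Y_{i,\mathrm{post}}(1,1)-Y_{i,\mathrm{post}}(0,1)].$$

In the famine study, $\tau_{\rm em}$ compares the famine's toll in two different sets of counties. By contrast, $\tau_{\rm cm}$ compares its toll in the same counties under two levels of social capital.

## 3 Identification

### 3.1 Identifying effect modification and causal moderation

The main theorem involves four assumptions.

**Assumption 1 (Universal exposure, UE).** Every unit has $Z_i=1$.

**Assumption 2 (No anticipation, NA).** For each $g$, every unit has $Y_{i,\mathrm{pre}}(g,1)=Y_{i,\mathrm{pre}}(g,0)$.

**Assumption 3 (Canonical parallel trends, PT).** The mean of $\Delta Y_i(G_i,0)$ is the same given $G_i=1$ as given $G_i=0$.

**Assumption 4 (Factorial parallel trends, FPT).** For each fixed $(g,z)$, the mean of $\Delta Y_i(g,z)$ is the same given $G_i=1$ as given $G_i=0$.

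Proposition 1 below is the main theorem, with each equality assigned its own trend assumption.

**Proposition 1.**

(i) UE, NA, and PT imply $\tau_{\rm did}=\tau_{\rm em}$.

(ii) NA and FPT imply $\tau_{\rm em}=\tau_{\rm cm}$.

In particular, the four assumptions together imply $\tau_{\rm did}=\tau_{\rm em}=\tau_{\rm cm}$.

Part (i) is XZD's Proposition 1, and the final assertion is their Proposition 3(ii). Part (ii) is their Proposition 3(i) without PT. Example A1 shows that its hypotheses are strictly weaker.

Table 1 illustrates the proof, which is given in Section A1.1. Its entries are the mean changes

$$m_{gz}=\mathbb E[\Delta Y_i(g,z)\mid G_i=g].\tag{1}$$

**Table 1. Mean changes under no anticipation**

| | $z=1$ | $z=0$ | Difference |
|---|---|---|---|
| $g=1$ | $m_{11}$ | $m_{10}$ | $m_{11}-m_{10}$ |
| $g=0$ | $m_{01}$ | $m_{00}$ | $m_{01}-m_{00}$ |
| Difference | $\tau_{\rm did}$ under UE | $0$ under PT | $\tau_{\rm em}$ |

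*Note:* Reading across the bottom row gives part (i). Under FPT, each $m_{gz}$ is also a mean over the whole population, so the bottom right entry is $\tau_{\rm cm}$. This gives part (ii).

### 3.2 Identifying the conditional effects

Two exclusion restrictions connect the main theorem to Definition 2.

**Assumption 5 (No average effect of exposure in group 0).** $\mathbb E[\tau_i(0)\mid G_i=0]=0$.

**Assumption 6 (No average effect of $G$ without the event).** $\mathbb E[Y_{i,\mathrm{post}}(1,0)-Y_{i,\mathrm{post}}(0,0)]=0$.

For completeness, Proposition 2 below recovers XZD's Propositions 2 and 4. Its deduction from the main theorem is theirs.

**Proposition 2.**

(i) Assumption 5 implies $\tau_{\rm em}=\tau_{\rm att}$. Adding UE, NA, and PT gives $\tau_{\rm did}=\tau_{\rm att}$.

(ii) Assumption 6 implies $\tau_{\rm cm}=\tau_{G\mid Z=1}$. Adding UE, NA, PT, and FPT gives $\tau_{\rm did}=\tau_{G\mid Z=1}$.

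## 4 Extension to Covariates and a General Baseline Factor

Now let $G_i$ take values in $\mathcal G\subseteq\mathbb R$, with potential outcomes indexed by $g\in\mathcal G$, and let $X_i\in\mathcal X$ be baseline covariates. As in XZD, we assume overlap: each level of $G$ has positive conditional probability or density at each $x$. We fix versions of the conditional law of the unit given $(G_i,X_i)$ and of $G_i$ given $X_i$. Pointwise statements refer to these versions, and the law given $X_i=x$ is their mixture.

For $g,g'\in\mathcal G$, define

$$
\begin{aligned}
\tau_{{\rm did},g\to g'}(x)&=\mathbb E[\Delta Y_i\mid G_i=g',X_i=x]-\mathbb E[\Delta Y_i\mid G_i=g,X_i=x],\\
\tau_{{\rm em},g\to g'}(x)&=\mathbb E[\tau_i(g')\mid G_i=g',X_i=x]-\mathbb E[\tau_i(g)\mid G_i=g,X_i=x],\\
\tau_{{\rm cm},g\to g'}(x)&=\mathbb E[\tau_i(g')-\tau_i(g)\mid X_i=x].
\end{aligned}
$$

**Assumption 7 (Conditional PT).** For each $x$, $\mathbb E[\Delta Y_i(G_i,0)\mid G_i=h,X_i=x]$ does not depend on $h\in\mathcal G$.

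**Assumption 8 (Conditional FPT).** For each $(g,z,x)$, $\mathbb E[\Delta Y_i(g,z)\mid G_i=h,X_i=x]$ does not depend on $h\in\mathcal G$.

Proposition 3 below contains XZD's Corollaries 1 and A1.

**Proposition 3.** For all $g,g'\in\mathcal G$ and $x\in\mathcal X$:

(i) UE, NA, and Assumption 7 imply $\tau_{{\rm did},g\to g'}(x)=\tau_{{\rm em},g\to g'}(x)$.

(ii) NA and Assumption 8 imply $\tau_{{\rm em},g\to g'}(x)=\tau_{{\rm cm},g\to g'}(x)$.

Each equality persists after averaging over $X_i$. Under all four assumptions,

$$\mathbb E[\tau_{{\rm did},g\to g'}(X_i)]=\mathbb E[\tau_{{\rm em},g\to g'}(X_i)]=\mathbb E[\tau_i(g')-\tau_i(g)].$$

## 5 Comparison with Earlier Arguments

Table 1 locates the work that can be saved. XZD's proof of $\tau_{\rm em}=\tau_{\rm cm}$ has three stages.

1. Their Lemma A1 uses NA and PT to obtain $\tau_{\rm em}=m_{11}-m_{01}$.
2. A separate calculation uses FPT and PT to obtain
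$$\mathbb E[Y_{i,\mathrm{post}}(1,0)-Y_{i,\mathrm{post}}(0,0)]=\mathbb E[Y_{i,\mathrm{pre}}(1,0)-Y_{i,\mathrm{pre}}(0,0)].$$
3. A chain of seven equalities combines these results. It expands the changes into outcome levels, regroups them by period, and applies FPT and NA again.

The first stage deletes $m_{10}-m_{00}$ from the interaction contrast, and the other two restore it. The two uses of PT therefore cancel. Keeping that term in place removes both intermediate results and the return to outcome levels.

A second route to Proposition 1(ii) can be assembled from other parts of their paper. Their Lemma A2 shows, through six equalities, that NA and FPT give $\tau_i(1)$ the same mean in both groups. Their Remark 3 notes that this property for both $\tau_i(1)$ and $\tau_i(0)$ suffices for $\tau_{\rm em}=\tau_{\rm cm}$. Thus the redundancy of PT is implicit in their work, although they do not state it. Our proof also avoids the calculation in that lemma, because the identity already used for part (i) is enough.

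Table 2 summarizes what each equality uses. Under NA, the causal interpretation of effect modification holds whenever FPT does, even if PT fails and DID no longer recovers it.

**Table 2. Assumptions used for each equality**

| Equality | Assumptions |
|---|---|
| $\tau_{\rm did}=\tau_{\rm em}$ | UE, NA, PT |
| $\tau_{\rm em}=\tau_{\rm cm}$ | NA, FPT |
| $\tau_{\rm em}=\tau_{\rm att}$ | Assumption 5 |
| $\tau_{\rm cm}=\tau_{G\mid Z=1}$ | Assumption 6 |

---

# Supplementary Materials

## A1 Proofs

### A1.1 Proof of the main theorem

*Proof of Proposition 1.* Recall that $m_{gz}=\mathbb E[\Delta Y_i(g,z)\mid G_i=g]$. By NA, the pre-event outcomes cancel on the right side of

$$\tau_i(g)=\Delta Y_i(g,1)-\Delta Y_i(g,0),\tag{A1}$$

so this identity holds for every unit. Substituting it into the definition of $\tau_{\rm em}$ gives

$$\tau_{\rm em}=(m_{11}-m_{10})-(m_{01}-m_{00}).\tag{A2}$$

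(i) PT says that $m_{10}=m_{00}$. The right side of (A2) is then $m_{11}-m_{01}$, which is $\tau_{\rm did}$ because $\Delta Y_i=\Delta Y_i(G_i,1)$ under UE.

(ii) A mean shared by both groups is the population mean, so FPT gives $m_{gz}=\mathbb E[\Delta Y_i(g,z)]$. By (A1), the right side of (A2) is then $\mathbb E[\tau_i(1)-\tau_i(0)]=\tau_{\rm cm}$. ∎

### A1.2 Proofs of the remaining results

*Proof of Proposition 2.* By Definitions 1 and 2,

$$\tau_{\rm att}-\tau_{\rm em}=\mathbb E[\tau_i(0)\mid G_i=0],\qquad \tau_{G\mid Z=1}-\tau_{\rm cm}=\mathbb E[Y_{i,\mathrm{post}}(1,0)-Y_{i,\mathrm{post}}(0,0)].$$

These differences vanish under Assumptions 5 and 6, respectively. Proposition 1 gives the assertions about $\tau_{\rm did}$. ∎

*Proof of Proposition 3.* Fix $x$, and now let $m_{gz}=\mathbb E[\Delta Y_i(g,z)\mid G_i=g,X_i=x]$. Under NA, identity (A1) holds for every $g\in\mathcal G$. Hence

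$$\tau_{{\rm em},g\to g'}(x)=(m_{g'1}-m_{g'0})-(m_{g1}-m_{g0}).\tag{A3}$$

(i) Assumption 7 gives $m_{g'0}=m_{g0}$. What remains is $m_{g'1}-m_{g1}$, which is $\tau_{{\rm did},g\to g'}(x)$ under UE.

(ii) By Assumption 8, all four means in (A3) are unchanged if we condition on $(G_i,X_i)=(h,x)$ for any common $h\in\mathcal G$. By (A1),

$$\tau_{{\rm em},g\to g'}(x)=\mathbb E[\tau_i(g')-\tau_i(g)\mid G_i=h,X_i=x]\quad\text{for every }h\in\mathcal G.$$

Integrating over the law of $G_i$ given $X_i=x$ turns the right side into $\tau_{{\rm cm},g\to g'}(x)$.

The marginal assertions follow by integrating over $X_i$. ∎

## A2 Two Examples

Neither trend assumption implies the other, and neither can be dropped from the hypotheses for $\tau_{\rm did}=\tau_{\rm cm}$. In both examples, $G_i$ is Bernoulli$(1/2)$, $Z_i=1$, and all pre-event potential outcomes are zero. Thus UE and NA hold.

**Example A1 (FPT without PT).** Let $Y_{i,\mathrm{post}}(g,z)=g$. Each $\Delta Y_i(g,z)$ is constant, so FPT holds. PT fails because $m_{10}=1$ and $m_{00}=0$. Since $\Delta Y_i=G_i$ and $\tau_i(g)=0$,

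$$(\tau_{\rm did},\tau_{\rm em},\tau_{\rm cm})=(1,0,0).$$

Proposition 1(ii) covers this population, whereas XZD's Proposition 3(i) does not.

**Example A2 (PT without FPT).** Let $Y_{i,\mathrm{post}}(g,z)=zU_i$, where $U_i$ is a fixed trait that coincides with the observed $G_i$. All changes without exposure are zero, so PT holds. FPT fails because $\Delta Y_i(g,1)=U_i$ has group means $1$ and $0$. Since $\Delta Y_i=\tau_i(1)=\tau_i(0)=U_i$,

$$(\tau_{\rm did},\tau_{\rm em},\tau_{\rm cm})=(1,1,0).$$
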